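# Tuning Multiplicative Portfolio Updates in Hindsight: Two Parameters Are Cheap, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many parameters of an on-line portfolio update can be chosen in hindsight before no on-line investor can keep up. For the linearized multiplicative update, known as EM($\eta$) or Soft-Bayes, the answer is exactly two. We give an algorithm whose regret over $T$ days against the best learning rate is at most $\frac12\log T+\log\log T+O(1)$, for any number of stocks and any price relatives. Among bounds independent of the number of stocks, this is optimal up to the additive constant. Any two smooth parameters governing the learning rates and the starting portfolio can also be matched with regret $O(\log T)$. With three parameters and eight stocks, every algorithm can be forced to have regret linear in $T$. Averaging over the parameter, as in Cover's universal portfolio, can fail even for one parameter. Our algorithm also invests in portfolios that hedge the update's sensitivity to its parameters.

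# 1 Introduction

We present an on-line investment algorithm that competes with a *learning* investor whose parameters are chosen after the market has been observed. We also determine how many such parameters can be allowed.

The multiplicative updates of Helmbold, Schapire, Singer and Warmuth [7] need a learning rate and a starting portfolio. Their analysis fixes both in advance. Their experiments compare several rates on historical data, and they suggest using different rates for different values of the side information. How much wealth can come from making these choices in hindsight?

At learning rate zero, choosing the starting portfolio means choosing a constant-rebalanced portfolio. Cover [4] showed that each parameter is then worth only a polynomial factor. One might expect the same at positive rates. However, the update feeds its portfolio back into the next step, so small changes in a parameter can be magnified again and again.

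An example shows what limits this magnification. Suppose that two stocks together hold a tiny fraction $p$ of the portfolio, and that a parameter decides how this fraction is split. Tomorrow all the other stocks fail. The linearized update with rate $\eta$ then moves about $\eta$ of the portfolio into the two stocks, keeping their proportions. The portfolio's sensitivity to the parameter, measured by Fisher information, grows by a factor of about $\eta/p$. But the investor has kept only a fraction $p$ of her wealth, so the *product* of wealth and sensitivity has not grown.

We show that this product can always be hedged by an ordinary portfolio without short sales. Roughly, the market can magnify small differences $K$-fold only on an event of probability $1/K^2$. With $k$ parameters, such a magnification produces $K^k$ distinguishable investors. This count suggests a threshold at $k=2$, and we prove that the threshold is there.

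| Chosen in hindsight | Minimax regret |
|---|---|
| The learning rate, worst case over the number of stocks | $\frac12\log T+\log\log T+O(1)$ |
| Any two regular parameters | $O(\log T)$ |
| Three regular parameters of the starting portfolio, eight stocks, small $\eta$ | $\Omega(\eta^2T)$ |

The hedging method also gives a bound for the exponentiated gradient update itself.

# 2 Preliminaries

There are $N\ge2$ stocks. The price relatives of day $t$ form a nonzero vector $\mathbf x^t\in[0,\infty)^N$. A portfolio is a probability vector in $\mathbb R^N$. Logarithms are natural.

### 2.1 On-line strategies and regret

An on-line strategy $B$ selects a portfolio $\mathbf w^t$ before seeing $\mathbf x^t$. Its wealth is $S_T(B)=\prod_{t\le T}\mathbf w^t\cdot\mathbf x^t$. For a family of strategies indexed by $\theta$, the *minimax regret* is

$$V_T=\inf_B\ \sup_{\mathbf x^1,\dots,\mathbf x^T}\ \log\frac{\sup_\theta S_T(\theta)}{S_T(B)}.$$

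Dividing one's capital among strategies $B_a$ according to a finite measure $\nu$ is itself an on-line strategy. Therefore

$$\sup_\theta S_T(\theta)\le\int S_T(B_a)\,d\nu(a)\ \text{ on every sequence}\quad\Longrightarrow\quad V_T\le\log\int d\nu. \tag{1}$$

Our algorithms know $T$. Giving capital $1/(T(T+1))$ to the algorithm for each horizon removes this requirement and adds $\log(T(T+1))$ to the regret.

### 2.2 The updates and their parameters

Write $g_i^t=x_i^t/(\mathbf w^t\cdot\mathbf x^t)$. The EG($\eta$) update of [7] is $w_i^{t+1}\propto w_i^t\exp(\eta g_i^t)$. Replacing the relative entropy in its derivation by the $\chi^2$ distance gives its linearization, the *EM update* [6]:

$$w_i^{t+1}=w_i^t\,(1-\eta_t+\eta_tg_i^t). \tag{2}$$

We use this update everywhere except in Theorem 4.

A *$k$-parameter family* assigns to each $\theta\in(0,1)^k$ a positive starting portfolio $\mathbf w^1(\theta)$ and rates $\eta_t(\theta)\in(0,1)$, all continuously differentiable in $\theta$. The rate $\eta_t$ may also depend on earlier prices and on side information available at the start of day $t$. The family is *$L$-regular* if every partial derivative $\partial$ in $\theta$ satisfies

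$$\sum_i\frac{(\partial w_i^1)^2}{w_i^1}\le L^2,\qquad \frac{(\partial\eta_t)^2}{\eta_t(1-\eta_t)}\le L^2. \tag{3}$$

Writing a rate as $\sin^2(\pi\theta/2)$, and the square roots of the weights in spherical coordinates, shows that each of the following is a $\pi$-regular two-parameter family:

- two learning rates, selected by binary side information;
- the learning rate and the starting portfolio, for two stocks;
- the starting portfolio at a fixed rate, for three stocks.

### 2.3 Related work

Orseau, Lattimore and Legg [11] analyzed (2) under the name Soft-Bayes. They proved regret $O(\sqrt{NT\log N})$ against constant-rebalanced portfolios for arbitrary price relatives. We know of no published bound against the best run of the update itself.

The closest general result is due to Akcoglu, Drineas and Kao [1]. They extend Cover's averaging method to parameterized strategies whose day-$t$ portfolios have derivatives $O(t)$ in the parameters. Condition (3) constrains only the inputs of the update, and Corollary 8 shows that plain averaging can have linear regret under it. Koolen, van Erven and Grünwald [9] learn the rate of exponential weights for linear losses, matching the best rate's regret up to a multiplicative factor. Vansover-Hager, Schliserman, Schlisselberg and Koren [14] show that mirror descent can be exponentially sensitive to its initialization. Our results show that sensitivity alone does not decide whether a parameter can be learned.

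We borrow several classical ideas. Ordentlich and Cover [10] interpreted minimax regret as the price of a hindsight option. Our lower bounds use Shtarkov's sum [13]. Theorem 2 is a non-asymptotic relative of Rissanen's Fisher-information formula [12], and controlling a likelihood through its square root is a method of Ibragimov and Has'minskii [8]. Lemma 1 uses the convexity of Fisher information [5]. The logarithmic inequality in the proof of Theorem 3 is of the type introduced by Brezis and Gallouët [2].

# 3 Hedged portfolio selection algorithms

Fix $\theta$ and one partial derivative $\partial$. After $t$ days, define

$$A_t=\partial\log S_t(\theta),\qquad v_i^{t+1}=\partial\log w_i^{t+1},\qquad I_t=\sum_iw_i^{t+1}(v_i^{t+1})^2.$$

Thus $A_t$ is the sensitivity of the logarithmic wealth, and $I_t$ is the Fisher information of the current portfolio. Differentiating (2) maintains these quantities in time $O(N)$ per day. Note that $\sum_iw_i^tv_i^t=0$.

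Let $\eta_*=\eta_*(\theta)\ge0$ be a lower bound on $\eta_t$, and let $F=F(\theta)$ be an upper bound on $(\partial\eta_t)^2/(\eta_t(1-\eta_t))$. Both must hold for all days and histories. With $1/0=\infty$, put

$$\alpha_t=\min\{T-t,\,1/\eta_*\},\qquad \beta_t=\alpha_0(T-t)F,\qquad \kappa(\theta)=\alpha_0(I_0+TF). \tag{4}$$

For an $L$-regular family we can take $\eta_*=0$ and $F=L^2$, so that $\kappa\le2L^2T^2$.

The *hedge* $H_\theta$ is the strategy that invests on day $t$ in proportion to

$$h_i^t=w_i^t\Big[(A_{t-1}+v_i^t)^2+(\alpha_t\eta_t-1)^+(v_i^t)^2+\alpha_t(1-\eta_t)I_{t-1}+\beta_{t-1}\Big]. \tag{5}$$

These numbers are nonnegative and are known at the start of day $t$. If they all vanish, the hedge uses $\mathbf w^t$.

Our algorithms spread their capital over both the original strategies and their hedges. The proportions are given in the proofs below.

# 4 Analysis

We first show that the hedge pays for the squared derivative of the wealth on every sequence.

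**Lemma 1** *For all price relatives,*

$$\frac{(\partial S_T(\theta))^2}{S_T(\theta)}\le\kappa(\theta)\,S_T(H_\theta).$$

**Proof** Fix a day $t$ and drop its index. Write $A=A_{t-1}$ and $I=I_{t-1}$. The numbers $\pi_i=w_ig_i$ form a probability vector. Let $m=\sum_i\pi_iv_i$. Then $A_t=A+m$ and $\partial\pi_i=\pi_i(v_i-m)$.

The update is $w_i^{t+1}=(1-\eta)w_i+\eta\pi_i$. By the Cauchy–Schwarz inequality,

$$\frac{(\partial w_i^{t+1})^2}{w_i^{t+1}}\le(1-\eta)w_i\Big(v_i-\frac{\partial\eta}{1-\eta}\Big)^2+\eta\pi_i\Big(v_i-m+\frac{\partial\eta}{\eta}\Big)^2.$$

When we sum over $i$, the terms linear in $\partial\eta$ vanish, leaving

$$I_t\le(1-\eta)I+\eta\operatorname{Var}_\pi(v)+F. \tag{6}$$

Define $\Phi_t=A_t^2+\alpha_tI_t+\beta_t$. We have

$$(A+m)^2+\alpha_t\eta\operatorname{Var}_\pi(v)\le\sum_i\pi_i\Big[(A+v_i)^2+(\alpha_t\eta-1)^+v_i^2\Big]$$

and $\alpha_tF+\beta_t\le\beta_{t-1}$. Together with (6), these give $\Phi_t\le\sum_ih_ig_i$. On the other hand,

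$$\sum_ih_i=A^2+\max\{\alpha_t,\ 1+(1-\eta)\alpha_t\}\,I+\beta_{t-1}\le\Phi_{t-1},$$

because the maximum is at most both $T-t+1$ and $1/\eta_*$. Hence

$$S_t(\theta)\Phi_t\le S_{t-1}(\theta)\,\mathbf h\cdot\mathbf x,$$

and the right side is at most $S_{t-1}(\theta)\Phi_{t-1}$ times the return of the hedge on day $t$. The lemma follows by induction, since $\Phi_0=\kappa$ and $\Phi_T=A_T^2$. ■

For one parameter, it suffices to integrate the derivative.

**Theorem 2** *Every one-parameter family satisfies*

$$V_T\le\log\Big(1+\int_0^1\sqrt{\kappa(\theta)}\,d\theta\Big).$$

*In particular, $V_T\le\log(1+2LT)$ for an $L$-regular family. For the family of all constant rates $\eta\in(0,1)$, with a fixed starting portfolio and $T\ge2$,*

$$V_T\le\tfrac12\log T+\log(5+\log T).$$

**Proof** Lemma 1 gives $|\partial S_T|\le\sqrt{\kappa S_T(\theta)S_T(H_\theta)}$. Therefore

$$\sup_\theta S_T(\theta)\le S_T(\tfrac12)+\int_0^1\frac{\sqrt{\kappa(\theta)}}2\,\big(S_T(\theta)+S_T(H_\theta)\big)\,d\theta.$$

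Now (1) gives the first bound, and $\kappa\le2L^2T^2$ gives the second.

For constant rates take $\theta=\eta=\eta_*$. Then $I_0=0$ and

$$\kappa=\frac{T\min\{T,1/\eta\}}{\eta(1-\eta)}.$$

The integral of $\sqrt\kappa$ over $(0,1/T)$ is at most $2\sqrt{2T}$. The rest is

$$\sqrt T\int_{1/T}^1\frac{d\eta}{\eta\sqrt{1-\eta}}\le\sqrt T\log(4T).$$

The total capital is thus at most $\sqrt T(5+\log T)$. ■

In two dimensions, a function's maximum is not controlled by the integrals of its square and its squared gradient. The failure is only logarithmic, however, so even an exponentially large Lipschitz bound is enough to repair it.

**Theorem 3** *Every $L$-regular two-parameter family satisfies*

$$V_T\le\log\big(16+L^2T^2(3+T\log N)\big).$$

**Proof** Let $f=\sqrt{S_T}$, and let $H_\theta$ now divide its capital equally between the hedges for the two partial derivatives. By Lemma 1,

$$|\nabla f(\theta)|^2\le L^2T^2S_T(H_\theta).$$

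Let $U$ be the uniform constant-rebalanced portfolio. No strategy earns more than $\prod_t\max_ix_i^t\le N^TS_T(U)$. Setting $\varepsilon=N^{-T/2}$, we obtain $\varepsilon|\nabla f|\le LT\sqrt{S_T(U)}$ everywhere.

Fix $\theta^*$. The unit square contains an open quarter disk of radius $1/2$ with apex $\theta^*$. Use polar coordinates $(\rho,\varphi)$ on it. Integrate along a ray, using the uniform bound up to radius $\varepsilon$ and Cauchy–Schwarz beyond it:

$$f(\theta^*)\le f(\rho,\varphi)+LT\sqrt{S_T(U)}+\Big(\log\frac1\varepsilon\int_0^{1/2}|\nabla f(s,\varphi)|^2\,s\,ds\Big)^{1/2}.$$

Square this inequality and average over the quarter disk. Its area is $\pi/16$, and $\varphi$ is uniform on an interval of length $\pi/2$. The result is

$$S_T(\theta^*)\le\frac{48}\pi\int S_T(\theta)\,d\theta+3L^2T^2S_T(U)+\frac3\pi L^2T^3\log N\int S_T(H_\theta)\,d\theta,$$

where the integrals extend over the whole square. The right side does not depend on $\theta^*$, so (1) applies. ■

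For EG($\eta$), the same method works with a second-order error on each day.

**Theorem 4** *Let $0<\eta_0<\eta_1\le1$ and $0<\sigma\le1$. Restrict the market to days with $\max_ix_i\le(1+\sigma)\min_ix_i$. Against the family EG($\eta$), $\eta\in[\eta_0,\eta_1]$, with a fixed positive starting portfolio,*

$$V_T\le7\eta_1^2\sigma^2T+\tfrac12\log(1/\eta_0)+2.$$

**Proof** Let $\partial$ be the derivative in $\log\eta$, and define $A,v,I,m$ as before. Write $\mathrm E$ for averaging with weights $\mathbf w$, and put $z_i=g_i-1$. Then $|z_i|\le\sigma$, $\mathrm Ez=0$ and $m=\mathrm E[vz]$.

Up to an additive constant, the next value of $v$ is $v+\xi z$, where $\xi=\eta(1-m)$ and $|\xi|\le\eta(1+\sqrt I)$. Since $\mathrm Ee^{\eta z}\ge1$,

$$\begin{aligned}
I_t&\le\mathrm E[(v+\xi z)^2e^{\eta z}]\\
&\le I+\eta\mathrm E[v^2z]+\eta^2\sigma^2I+2\xi m+4|\xi|\eta\sigma^2\sqrt I+3\xi^2\sigma^2\\
&\le I+\eta\mathrm E[(v^2+2v)z]-2\eta m^2+13\eta^2\sigma^2(1+I).
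\end{aligned}$$

Here we used $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$ for $|y|\le1$.

Let $\Phi_t=A_t^2+2(1+I_t)/\eta+2$ and $q_i=(A+v_i)^2+(v_i+2)^2$. Then

$$\Phi_t\le(1+13\eta^2\sigma^2)\Phi_{t-1}+\mathrm E[qz]=\sum_ih_ig_i,$$

where

$$h_i=w_i\big[q_i+(1+13\eta^2\sigma^2)\Phi_{t-1}-\mathrm Eq\big].$$

These coefficients are nonnegative because $\mathrm Eq=A^2+2I+4\le\Phi_{t-1}$. Their sum is $(1+13\eta^2\sigma^2)\Phi_{t-1}$. Investing in proportion to $\mathbf h$ therefore gives the conclusion of Lemma 1 with $\kappa=(4/\eta)e^{13\eta^2\sigma^2T}$.

As in Theorem 2, the capital needed is

$$1+\int_{\eta_0}^{\eta_1}\sqrt\kappa\,\frac{d\eta}\eta\le5\eta_0^{-1/2}e^{7\eta_1^2\sigma^2T}.\qquad■$$

The rate prescribed in [7] has order $\sqrt{(\log N)/T}$. In these markets, tuning it in hindsight within a constant factor is therefore worth only $O(\log(NT))$ in logarithmic wealth.

# 5 Lower bounds

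An *experiment* is a finite list of price-relative vectors, called outcomes, that sum to the all-ones vector. A *tree* specifies the next experiment after each history of outcomes. The returns of any portfolio sum to one over an experiment. Hence the wealth of any on-line strategy is a probability distribution on the paths $\omega$ of a tree of depth $T$, and

$$V_T\ge\log Z,\qquad\text{where } Z=\sum_\omega\sup_\theta S_T(\theta,\omega). \tag{7}$$

Let $P_\theta$ be the distribution defined by investor $\theta$. Under it, each $g_i^t$ has conditional mean one. By (2), *her portfolio weights are martingales under $P_\theta$*.

### 5.1 Three parameters

Take eight stocks and a constant rate $\eta$. For $\theta\in(0,1)^3$, set $u_j=\frac14+\frac{\theta_j}{100}$ for $j\le3$ and $u_4=1-u_1-u_2-u_3$. Let

$$\mathbf w^1(\theta)=\big((1-\eta)u_1,\dots,(1-\eta)u_4,\ \tfrac\eta4,\tfrac\eta4,\tfrac\eta4,\tfrac\eta4\big). \tag{8}$$

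This family is $1$-regular.

**Theorem 5** *For every sufficiently small $\eta>0$ and every $T$, the family (8) satisfies*

$$V_T\ge\frac{\eta^2T}{18}-\log\frac1\eta.$$

Stocks with identical price relatives act as a single stock under (2). The same bound therefore holds against the best starting portfolio for every $N\ge8$.

In the proof, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute, and $o(\cdot)$ refers to $\eta\to0$. Put

$$K=\eta^{-2/5},\qquad R=K\sqrt\eta=\eta^{1/10},\qquad\bar\eta=\frac{\eta}{1-\eta}.$$

**The tree.** The stocks form two groups of four. The *dormant* group has weights $b_1,\dots,b_4$ with sum $p$. The *active* group has weights $(1-p)u_1,\dots,(1-p)u_4$. Initially the last four stocks are dormant. The tree repeats a cycle of two phases.

The *recording phase* lasts $\lceil K/\eta\rceil$ days, each with five outcomes.

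- In outcome $j\in\{1,2,3,4\}$, active stock $j$ has price relative $1/K$, dormant stock $j$ has price relative $1$, and all others have $0$.
- In outcome $0$, the active stocks have price relative $1-1/K$ and the dormant stocks have $0$.

The return on outcome $j\ge1$ is $r_j=(1-p)u_j/K+b_j$. Every day multiplies $\mathbf b$ by $1-\eta$. Outcome $0$ leaves $\mathbf u$ unchanged. Outcome $j\ge1$ has the additional effects

$$b_j\leftarrow b_j\Big(1+\frac{\bar\eta}{r_j}\Big),\qquad \mathbf u\leftarrow\frac{\mathbf u+\gamma\mathbf e_j}{1+\gamma},\qquad\gamma=\frac{\bar\eta u_j}{Kr_j}, \tag{9}$$

where $\mathbf e_j$ is a coordinate vector and $r_j,\gamma$ are computed at the start of the day.

The *race* has two outcomes each day, the indicator vectors of the two groups. It preserves the proportions within each group. It replaces $p$ by $(1-\eta)p+\eta$ if the dormant group wins, and by $(1-\eta)p$ otherwise. After $t$ days of racing,

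$$p_t=\hat p_t+(1-\eta)^tp_0,$$

where $\hat p_t\le1-(1-\eta)^t$ depends only on the outcomes. The race *finishes* on the first day with $\hat p_t\ge1-\eta$. The groups then exchange roles and a new cycle begins. If the race does not finish within $M=\lceil2\eta^{-2}\log(1/\eta)\rceil$ days, all later price relatives are one.

For a positive vector $\mathbf y\in\mathbb R^4$, let $\ell(\mathbf y)$ be its vector of logarithms, centered to have sum zero. Write $|\cdot|$ for the Euclidean norm. An investor is *ready* if

$$p\in[\eta/2,\eta],\qquad|\ell(\mathbf u)|\le1,\qquad|\ell(\mathbf b)|\le1+R^2.$$

All investors in (8) start ready. A ready investor *survives* a cycle if the following hold, for suitable absolute constants $c_0,C_0$.

- **(a)** Throughout the recording phase, each of her weights stays within a factor of two of its value at the start of the cycle.
- **(b)** Each outcome $j\ge1$ occurs between $c_0/\eta$ and $C_0/\eta$ times in that phase.
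- **(c)** At the end of that phase, $|\ell(\mathbf b)|\le1$ and $|\ell(\mathbf u)|\le1+R^2$.
- **(d)** The race finishes.

While (a) holds, we have $u_j\asymp1$, $b_j\asymp\eta$ and $r_j\asymp1/K$.

**Lemma 6** *Conditionally on any history after which investor $\theta$ starts a cycle ready, she survives it with $P_\theta$-probability at least $c\eta$. If she survives, she starts the next cycle ready.*

**Proof** For the analysis, stop the recording phase if (a) fails. The daily relative change of a weight is $\eta(g_i-1)$.

For an active stock, $g_i-1$ is $O(\eta)$ on outcome $0$. It is $O(1)$ on the other outcomes, which have probability $O(1/K)$. For dormant stock $j$, the value of $g_i$ is $1/r_j$ with probability $r_j$ and is zero otherwise. The daily conditional variances are thus $O(\eta^2/K)$ and $O(\eta^2K)$ respectively. Over the phase they sum to $O(\eta)$ and $O(R^2)$.

By Doob's maximal inequality, with probability $1-o(1)$ the active weights stay within a factor $1\pm R^3$ of their initial values, and the dormant weights within a factor $1\pm R^{3/4}$. This gives (a) and the second half of (c).

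On this event, the conditional probabilities of outcome $j\ge1$ have sum $\asymp1/\eta$. The count of that outcome minus this sum is a martingale with variance $O(1/\eta)$. So (b) also holds with probability $1-o(1)$.

For the first half of (c), let $\ell_0$ be the initial value of $\ell(\mathbf b)$. With probability $1-o(1)$ its total change has norm $O(R^{3/4})$, so we may assume $|\ell_0|\ge1/2$. Put $\mathbf a=\ell_0/|\ell_0|$. By (9), the daily change of $\mathbf a\cdot\ell(\mathbf b)$ is $a_j\log(1+\bar\eta/r_j)$ on outcome $j\ge1$, and zero on outcome $0$. This change has size $O(\eta K)$ and conditional variance $\asymp\eta^2K$. Since $\sum_ja_j=0$, its conditional mean is

$$\sum_ja_j\big(\bar\eta+O(\eta^2K)\big)=O(\eta^2K).$$

The total change is therefore $X+O(R^2)$, where $X$ is the final value of a martingale with $\mathbb EX=0$ and $\mathbb EX^2\asymp R^2$.

A martingale starting at zero, with increments bounded by $s$ and conditional variances summing to at most $s^2$, has fourth moment $O(s^4)$ [3]. Thus $\mathbb EX^4=O(R^4)$. Hölder's inequality gives

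$$\mathbb EX^-=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge cR.$$

By the Paley–Zygmund inequality, $X\le-cR$ with probability at least $c$. When this and the preceding events all occur, the final value satisfies

$$|\ell(\mathbf b)|^2\le(1+R^2)^2-cR+O(R^{3/2})\le1.$$

So (a)–(c) hold together with probability at least $c$.

The race then starts with $p_0\in[\eta/4,2\eta]$. At all times,

$$(1-p_0)(1-\hat p_t)\le1-p_t\le1-\hat p_t.$$

Hence $1-p_t\ge\eta/2$ before the finish. At the finish, $1-\hat p_t\in(\eta(1-\eta),\eta]$, so $1-p_t\in[\eta/2,\eta]$. With (c), this shows that a survivor is ready after the exchange of roles.

Each day of racing multiplies the expectation of $p(1-p)$ by $1-\eta^2$. Optional stopping of the martingale $p_t$ now gives

$$p_0\le P(\text{finish})+\frac2\eta(1-\eta^2)^Mp_0\le P(\text{finish})+2\eta p_0.$$

The race therefore finishes with probability at least $p_0/2\ge\eta/8$. ■

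The next lemma shows that each cycle pushes any two survivors apart. For two investors on the same path, let $\Delta$ denote the difference between their values of a quantity.

**Lemma 7** *Suppose two investors survive a cycle. At its start, let $\delta=\|\Delta\mathbf u\|_\infty$ and assume $\|\Delta\log\mathbf b\|_\infty\le\sqrt K\,\delta$. Then at the start of the next cycle the corresponding distance satisfies $\delta'\ge cK\delta$, and the assumption holds again with $\delta'$.*

**Proof** A superscript $0$ marks the start of the cycle. Let $D$ be the largest value of $\|\Delta\mathbf u\|_\infty$ or $\|\Delta\log\mathbf b\|_\infty$ during the recording phase. We have

$$Kr_j=u_j+(Kb_j-pu_j),\qquad\gamma=\frac{\bar\eta}{1-p+Kb_j/u_j}.$$

By (a), both $\Delta b_j$ and $\Delta p$ are $O(\eta D)$. Hence

$$\Delta(Kr_j)=\Delta u_j+O(K\eta D),\qquad 0<\gamma\le2\eta,\qquad\Delta\gamma=O(K\eta^2D).$$

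By (9), each nonzero outcome replaces $\Delta\mathbf u$ by $\Delta\mathbf u/(1+\gamma)+O(K\eta^2D)$. There are $O(1/\eta)$ such outcomes by (b). Throughout the phase, therefore,

$$\Delta\mathbf u=\rho\,\Delta\mathbf u^0+O(K\eta D)$$

for a time-dependent scalar $\rho\in[c,1]$.

The difference $\Delta\log b_j$ changes only on outcome $j$. Apply the mean value theorem to $y\mapsto\log(1+K\bar\eta/y)$ between the two investors' values of $Kr_j\asymp1$. It shows that the change is $-\lambda\Delta(Kr_j)$, with $\lambda\asymp K\eta$. Summing these changes gives

$$\Delta\log b_j=\Delta\log b_j^0-\Lambda_j\,\Delta u_j^0+O(R^2D). \tag{10}$$

By (b), we have $0\le\Lambda_j\le CK$ throughout the phase and $\Lambda_j\ge cK$ at its end.

These estimates imply $D\le CK\delta+O(R^2D)$, so $D=O(K\delta)$. At the end of the phase, (10) becomes

$$\Delta\log b_j=-\Lambda_j\,\Delta u_j^0+o(K\delta).$$

The entries of $\Delta\mathbf u^0$ sum to zero, so one is at least $\delta/3$ and another is at most $-\delta/3$. For these two indices $j,l$, we get $|\Delta\log(b_j/b_l)|\ge cK\delta$. The entries of $\mathbf b/p$ are bounded below, and the race preserves them. This vector is the next cycle's $\mathbf u$, so $\delta'\ge cK\delta$.

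The next cycle's dormant weights are $(1-p_t)u_j$, evaluated at the finish. There $1-p_t\ge\eta/2$, and $|\Delta p_t|=O(\eta D)$ because the race only shrinks $\Delta p$. Their logarithms therefore differ by $O(D)=O(\delta')$, which is at most $\sqrt K\,\delta'$ for small $\eta$. ■

**Proof of Theorem 5** A cycle takes at most $3\eta^{-2}\log(1/\eta)$ days. Run

$$n=\Big\lfloor\frac{\eta^2T}{3\log(1/\eta)}\Big\rfloor$$

cycles, and fill the remaining days with all-ones vectors. Let $G_\omega$ be the set of parameters that survive all $n$ cycles on path $\omega$.

Initially $\Delta\log\mathbf b=0$, so Lemma 7 applies repeatedly to any two members of $G_\omega$. Their final distance is at most one. Hence $G_\omega$ has diameter at most $C(cK)^{-n}$ and volume at most $C(cK)^{-3n}$. Integrating the survival probability from Lemma 6 over the unit cube gives

$$(c\eta)^n\le\sum_\omega\int_{G_\omega}S_T(\theta,\omega)\,d\theta\le C(cK)^{-3n}Z.$$

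Since $\eta K^3=\eta^{-1/5}$, we have $Z\ge\eta^{-n/6}/C$ for small $\eta$. Substituting $n$ and using (7) completes the proof. ■

The theorem has a consequence for backtesting. Draw a path with probability $Q(\omega)=\sup_\theta S_T(\theta,\omega)/Z$, and divide each day's price relatives by the conditional $Q$-probability of that day's outcome. The investors' portfolios are unchanged. Every stock now has conditional expected price relative one, so the market is fair. Yet on *every* path, the wealth tuned in hindsight is the exponentially large number $Z$. With one or two regular parameters, Theorems 2 and 3 bound its expectation in any fair market by a polynomial in $T$.

### 5.2 Averaging without a hedge

For a one-parameter family, Cover's method with prior $\mu$ earns $\int S_T(\theta)\,d\mu(\theta)$. Any finite grid of parameter values is a special case.

**Corollary 8** *Consider the one-parameter families obtained from (8) by fixing two coordinates of $\theta$. On each, the hedged algorithm has regret at most $\log(1+\eta^{-1/2})$. For any prior $\mu$ on $(0,1)$, even one depending on $T$ and $\eta$, the worst-case regret of averaging over these families is at least $\frac13\big(\eta^2T/18-\log(1/\eta)\big)$, for $\eta$ as in Theorem 5.*

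**Proof** Here $F=0$ and $I_0\le1$, so $\kappa\le1/\eta$ and Theorem 2 gives the first claim. Suppose averaging has regret at most $\rho$ on all these families. Applying this bound to one coordinate at a time gives $S_T(\theta)\le e^{3\rho}\int S_T\,d\mu^3$ for every $\theta\in(0,1)^3$. By (1), the three-parameter family has $V_T\le3\rho$. Now apply Theorem 5. ■

### 5.3 The learning rate alone

Finally, both leading terms in Theorem 2 are necessary.

**Theorem 9** *With $N=(2T^2)^T$ stocks and the uniform starting portfolio, the family of constant rates satisfies*

$$V_T\ge\tfrac12\log T+\log\log T-O(1).$$

**Proof** Let $q=2T^2$. Identify the stocks with the leaves of a complete $q$-ary hierarchy of depth $T$. Initially only its root $y_0$ is marked. A *candidate* is an unmarked child of a marked node. The sets of leaves below the candidates partition the stocks, and their indicator vectors form the day's experiment. The candidate $y_t$ that wins on day $t$ becomes marked.

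All stocks below a candidate have the same history, and hence equal weights. By (2), $\mathbf w^t$ is therefore a mixture of the uniform portfolios below $y_0,\dots,y_{t-1}$, with coefficients

$$a_{t,0}=(1-\eta)^{t-1},\qquad a_{t,k}=\eta(1-\eta)^{t-1-k}\quad(1\le k<t).$$

If $y_t$ is a child of $y_k$, the day's return is at least $a_{t,k}/q$. At least $q-T$ such candidates are available. Since $(1-T/q)^T\ge1/2$,

$$Z\ge\frac12\sum_{k_1,\dots,k_T}\ \sup_\eta\prod_ta_{t,k_t}(\eta).$$

For fixed $\eta$, the product is a probability distribution under which the lags $t-1-k_t$ are independent. Each is a geometric variable of mean $m=(1-\eta)/\eta$, truncated at $t-1$.

Take $1\le m\le\sqrt T$. The geometric variables have variance $m(1+m)\le2m^2$. Truncation affects one of the last $\lfloor T/2\rfloor$ lags with probability at most $Te^{-\sqrt T/4}$. For large $T$, Chebyshev's inequality then puts the average of these lags within a factor $1\pm5/\sqrt T$ of $m$, with probability at least $3/4$.

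For large $T$, these events are disjoint for the values $m=(1+12/\sqrt T)^j$, $j=0,1,\dots$. At least $\sqrt T\log T/24$ of these values lie in $[1,\sqrt T]$. Thus $Z\ge\sqrt T\log T/64$, and (7) applies. ■

# 6 Discussion and future research

For constant-rebalanced portfolios, each additional parameter adds a logarithmic term to the regret. For an investor who learns, the costs do not add. In family (8) at a fixed small rate, any one coordinate costs $O(1)$, any two cost $O(\log T)$, and all three cost $\Omega(T)$.

The threshold is settled in the number of parameters, but not in the number of stocks. Competing with the best starting portfolio costs $O(\log T)$ for at most three stocks. At small positive rates it costs $\Omega(T)$ for eight or more. The cases of four through seven stocks remain open. Our hard markets also use zero price relatives, and we have not proved the three-parameter bound for large rates or for bounded relative volatility.

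Each hedge takes linear time per day, but the full algorithms integrate over a continuum of hedges. We do not know whether logarithmic regret against the best learning rate can be attained in polynomial time.
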